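# FROM BLOCK RIC AND ROC TO THE STANDARD CONSTANTS BY ROTATING EACH BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block restricted isometry constant (RIC) and the block restricted orthogonality constant (ROC) are unchanged when each column block of a real sensing matrix is multiplied by an orthogonal matrix. We ask how small such rotations can make the standard constants. Suppose that the matrix has $n$ columns of unit norm, in blocks of length at least $d$, and let $K\ge2$. We prove that, after independent random rotations, the standard RIC of order $s$ is with high probability at most the block RIC of order $K$, provided that $s\log(en/s)\le cKd$. No factor is lost in the RIC, and for blocks of equal length we determine the largest possible $s$ up to absolute constants. For orthonormal blocks we prove a similar bound on the ROC, with the loss of an absolute factor, and deduce recovery guarantees for signals that have no block structure.

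## 1. Introduction.

In compressed sensing one reconstructs a sparse vector $x\in\mathbb R^n$ from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$. Many guarantees are expressed through two constants of Candès and Tao [6]. Write $H=\Phi'\Phi-I$. The RIC $\delta_s(\Phi)$ is the maximum of $|\langle x,Hx\rangle|$ over $s$-sparse unit vectors. The ROC $\theta_{s,s'}(\Phi)$ is the maximum of $|\langle x,H\tilde x\rangle|$ over unit vectors with disjoint supports of sizes at most $s$ and $s'$.

Now divide the coordinates into blocks of lengths $\mathcal I=\{d_1,\dots,d_l\}$, all at least $d$. Let $x[i]$ and $\Phi[i]$ be the $i$-th blocks of $x$ and $\Phi$. Counting nonzero blocks in place of nonzero entries defines the block RIC $\delta^{\mathcal I}_K$ of Eldar and Mishali [10] and the block ROC $\theta^{\mathcal I}_{K,K'}$ of Chen and Ge [7]. Block orthogonal matching pursuit (BOMP) [9] recovers all block $K$-sparse signals in $K$ iterations if $\delta^{\mathcal I}_{K+1}<1/\sqrt{K+1}$ [16], and also if

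$$\delta^{\mathcal I}_K+\sqrt K\,\theta^{\mathcal I}_{K,1}<1. \tag{1}$$

Condition (1) was obtained in [7] and shown there to be sharp.

For blocks of equal length $d$, the definitions give

$$\delta_K(\Phi)\le\delta^{\mathcal I}_K(\Phi)\le\delta_{Kd}(\Phi). \tag{2}$$

The second inequality is the usual reason for regarding block conditions as weaker than standard ones. The first is an equality for every Kronecker product $A\otimes I_d$, including the extremal matrices of [7]. Thus a block condition, although it concerns sets of $Kd$ columns, may control arbitrary sets of only $K$ columns.

However, the two kinds of constants have different symmetries. Call $U=\operatorname{diag}(U_1,\dots,U_l)$, with $U_i\in O(d_i)$, a *block rotation*. Call it *random* if the $U_i$ are independent and Haar distributed. Replacing $\Phi$ by $\Phi U$ changes neither the block constants nor the indices chosen by BOMP, but it does change the standard constants. This suggests the following question.

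*Is every matrix with good block constants, in suitable bases of its blocks, a matrix with good standard constants of order close to $Kd$?*

We show that the answer is yes.

### 1.1. The restricted isometry constant.

Let the columns of $\Phi$ have unit norm and let $K\ge2$. Theorem 3.3 states that a random block rotation satisfies, with probability at least $1-e^{-cKd}$,

$$\delta_s(\Phi U)\le\delta^{\mathcal I}_K(\Phi)\qquad\text{if } s\log(en/s)\le cKd. \tag{3}$$

Here $c>0$ is an absolute constant. For equal lengths, Theorem 3.4 shows that the largest order that can be guaranteed by any choice of $U$ is, up to absolute constants,

$$K+\frac{Kd}{\log(el/K)}.$$

The closest earlier result that we know is that of Krahmer and Ward [14]. They show that random column signs turn a matrix with small $\delta_K$ into a Johnson–Lindenstrauss embedding, with distortion $4\delta_K$ and failure probability exponentially small in $K$. Their bound gains nothing from the block length.

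Combining a concentration bound with a net also does not directly give (3). The inequality may be an equality, which leaves no room for an approximation error. We therefore prove a positivity statement: if a quadratic form is bounded and nonnegative on every $K$ blocks, and its diagonal blocks have large traces, then it is nonnegative on a randomly rotated coordinate subspace. The proof rests on a determinant inequality for indefinite matrices.

### 1.2. The restricted orthogonality constant.

Say that $\Phi$ has *orthonormal blocks* if $\Phi[i]'\Phi[i]=I$ for all $i$. For such matrices we obtain, with high probability,

$$\theta_{s,1}(\Phi U)\le\theta^{\mathcal I}_{K,1}(\Phi),\qquad \theta_{s,s'}(\Phi U)\le288\,\theta^{\mathcal I}_{K,K'}(\Phi),$$

where $s$ and $K$ are as in (3), $K'\le K$ and $s'\log(en/s')\le cK'd$. We also show that (1) then implies its standard counterpart for $s^2\log(en)\le cKd$. If $K\ge18$, it further implies recovery by $\ell_1$ minimization when $s\log(en/s)\le cKd/18$ and $s\geq 2$.

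Section 2 contains the basic lemmas. Section 3 treats the RIC, and Section 4 treats the ROC and recovery. Section 5 compares the results with earlier work.

## 2. The main lemmas.

For a symmetric block matrix $M$, let $M[i,j]$ denote its blocks. For sets $T,R$ of block indices, $M_{T,R}$ is the corresponding submatrix and $M_T=M_{T,T}$. We call $M$ *$k$-admissible* if

$$0\preceq M_T\preceq2I\qquad\text{whenever }|T|\le k.$$

Such a matrix need not be positive semidefinite. The lower bound is a block version of the local positivity studied in [2].

Let $\chi_1,\dots,\chi_l>0$ be independent of each other and of $U$, where $d_i\chi_i^2$ is chi-squared with $d_i$ degrees of freedom. Write $\chi v$ for the vector with blocks $\chi_iv[i]$. For fixed $v$, the blocks of $U\chi v$ are independent, with laws $N(0,\|v[i]\|_2^2I/d_i)$.

The first lemma is a form of Maurey's sampling argument.

**Lemma 2.1.** *Let $q\ge1$ be an integer, $0\le p_i\le1$ and $\sum_ip_i\le q$. Put $D=\operatorname{diag}(\sqrt{p_i}\,I_{d_i})$.*

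1. *There is a random set $R$ with $|R|\le q$ and $\mathbb P(i\in R)=p_i$.*
2. *For every $v$, there is a random block $q$-sparse vector $w$ with $\mathbb Ew=Dv$ and $\mathbb E\|w\|_2\le\|v\|_2$.*
3. *If $N$ is $2q$-admissible, then $\|DND\|\le2$ and $\|DND\|_F^2\le4\sum_ip_id_i$.*

**Proof.** The vertices of $\{p\in[0,1]^l:\sum p_i\le q\}$ are indicator vectors, which gives item 1. For item 2, put $w[i]=v[i]/\sqrt{p_i}$ on $R$ and zero elsewhere. Then $\mathbb Ew=Dv$ and $\mathbb E\|w\|_2^2\le\|v\|_2^2$.

With an independent copy $(\tilde R,\tilde w)$, we have

$$|\langle Dv,NDv\rangle|=|\mathbb E\langle w,N\tilde w\rangle|\le2\|v\|_2^2,\qquad \|DND\|_F^2=\mathbb E\|N_{R,\tilde R}\|_F^2\le4\,\mathbb E\sum_{i\in R}d_i.$$

This is item 3. $\square$

**Lemma 2.2.** *Let $k\ge2$, and let $M$ be $k$-admissible with $\operatorname{tr}M[i,i]\ge d_i/4$ for all $i$. Let $B=\operatorname{diag}(b_iI_{d_i})$, where $b_i\ge0$ and $\sum_i\min\{b_i,1\}\le k/128$. Then $I+B^{1/2}MB^{1/2}$ is positive definite and*

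$$\log\det(I+B^{1/2}MB^{1/2})\ge\frac1{10}\sum_id_i\log(1+b_i).$$

**Proof.** Let $T=\{i:b_i>1/32\}$, so that $|T|\le k/4$. Since $k-|T|\ge2$, the integer $q=\lfloor(k-|T|)/2\rfloor$ satisfies $q\ge(k-|T|)/3\ge k/4$. Hence Lemma 2.1 applies to the numbers $p_i=32b_i$, $i\notin T$.

We first treat the blocks in $T$. Put

$$X=B_T^{1/2}M_TB_T^{1/2}\succeq0,\qquad\Delta=\log\det(I+X).$$

The matrix $V=(M_T/2)^{1/2}$ is a contraction, and $X$ has the same eigenvalues as $2VB_TV$. For every unit vector $v$, concavity of the logarithm gives

$$\log(1+2\langle Vv,B_TVv\rangle)\ge\langle Vv,\log(I+2B_T)Vv\rangle.$$

Summing over an orthonormal eigenbasis of $VB_TV$, we get

$$\Delta\ge\frac12\sum_{i\in T}\operatorname{tr}M[i,i]\,\log(1+2b_i)\ge\frac18\sum_{i\in T}d_i\log(1+b_i). \tag{4}$$

The Schur complement of $I+X$ in $I+B^{1/2}MB^{1/2}$ is $I+Y$, where

$$Y=B_{T^c}^{1/2}(M_{T^c}-L)B_{T^c}^{1/2},\qquad L=M_{T^c,T}(B_T^{-1}+M_T)^{-1}M_{T,T^c}.$$

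Let $R\subseteq T^c$ with $|R|\le2q$. From $M_{T\cup R}\succeq0$ we obtain $0\preceq M_R-L_R\preceq M_R$. Thus $M_{T^c}-L$ is $2q$-admissible. From $M_{T\cup R}^2\preceq2M_{T\cup R}$ we obtain $M_{T,R}M_{R,T}\preceq2M_T$, and so

$$\operatorname{tr}L_R\le2\operatorname{tr}\big((I+X)^{-1}X\big)\le2\Delta.$$

Average this over the random set of Lemma 2.1, and apply item 3 of that lemma. The result is

$$\operatorname{tr}Y\ge\frac14\sum_{i\notin T}b_id_i-\frac\Delta{16},\qquad\|Y\|\le\frac1{16},\qquad\|Y\|_F^2\le\frac18\sum_{i\notin T}b_id_i.$$

In particular $I+Y$ is positive definite. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\Delta+\log\det(I+Y)\ge\frac{15}{16}\Delta+\frac18\sum_{i\notin T}b_id_i.$$

The lemma follows from (4). $\square$

Define

$$\varphi(v)=\sum_i\min\{\|v[i]\|_2^2,1\},\qquad Q_U(v)=\langle Uv,MUv\rangle.$$

**Corollary 1.** *If $M$ is as in Lemma 2.2 and $\varphi(v)\le k/128$, then*

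$$\mathbb E_{U,\chi}\,e^{-dQ_U(\chi v)/2}\le\prod_i(1+\|v[i]\|_2^2)^{-d/20}.$$

**Proof.** The left side is a Gaussian integral. It equals $\det(I+B^{1/2}MB^{1/2})^{-1/2}$ with $b_i=d\|v[i]\|_2^2/d_i$. Since $d\le d_i$, Lemma 2.2 applies, and $d_i\log(1+b_i)\ge d\log(1+\|v[i]\|_2^2)$. $\square$

## 3. The standard RIC after a block rotation.

For a set $S$ of coordinates, let $\mathbb R^S$ be the space of vectors supported on $S$. Let $s_i$ be the number of elements of $S$ in block $i$. We begin with sets that occupy a small part of every block.

**Lemma 3.1.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $M$ and $k$ be as in Lemma 2.2. Suppose that $|S|\le\varepsilon kd$ and that $s_i\le\varepsilon d$ for all $i$. Then $Q_U\ge0$ on $\mathbb R^S$ with probability at least $1-\exp(-10^{-5}kd)$.*

**Proof.** We may assume that $s=|S|\ge1$, and hence that $d\ge1/\varepsilon$. Throughout, $\varepsilon$ is sufficiently small. Put $\kappa=k/128$ and

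$$\Omega=\{v\in\mathbb R^S:\kappa/8\le\varphi(v)\le\kappa\},\qquad Z(U)=\mathbb E_\chi\int_\Omega e^{-dQ_U(\chi v)/2}\,dv.$$

We show that $Z$ has a small mean, and that a single negative direction of $Q_U$ makes it much larger.

*The mean of $Z$.* Since $\log(1+t)\ge\frac12\min\{t,1\}$, every $v\in\Omega$ satisfies

$$\prod_i(1+\|v[i]\|_2^2)^{-d/40}\le e^{-\kappa d/640}.$$

Moreover, for $\beta=d/40\ge4$ and $r\le\beta$,

$$\int_{\mathbb R^r}(1+\|w\|_2^2)^{-\beta}\,dw=\pi^{r/2}\frac{\Gamma(\beta-r/2)}{\Gamma(\beta)}\le\Big(\frac{4\pi}\beta\Big)^{r/2},$$

because $(\log\Gamma)'(t)\ge\log(t/2)$ for $t\ge2$. Corollary 1 therefore gives

$$\mathbb EZ\le e^{-\kappa d/640}\,(160\pi/d)^{s/2}. \tag{5}$$

*The effect of a negative direction.* Fix $U$, and suppose that $Q_U(x^0)<0$ for some $x^0\in\mathbb R^S$. By admissibility, $x^0$ has more than $k$ nonzero blocks. We can therefore rescale it so that $\varphi(x^0)=3\kappa/8$. Consider the cube

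$$\mathcal C=x^0+[-d^{-1/2},d^{-1/2}]^S.$$

The function $\sqrt\varphi$ is 1-Lipschitz, and $\|x-x^0\|_2^2\le s/d\le\varepsilon k$ on $\mathcal C$. Hence $\kappa/4\le\varphi\le\kappa/2$ on $\mathcal C$.

Fix $x\in\mathcal C$. We have

$$|\varphi(\chi^{-1}x)-\varphi(x)|\le\sum_i\min\{\|x[i]\|_2^2,1\}\,|\chi_i^{-2}-1|.$$

Both $\mathbb E\chi_i^{-2}$ and $\mathbb E\chi_i^{-4}$ tend to one as $d_i\to\infty$, so the right side has mean at most $\varphi(x)/8$. By Markov's inequality, $\chi^{-1}x\in\Omega$ with probability at least $3/4$.

Also with probability at least $3/4$, we have $\sum_is_i\chi_i^2\le4s$. In that case $\prod_i\chi_i^{s_i}\le2^s$ by the arithmetic-geometric mean inequality. The substitution $x=\chi v$ now yields

$$Z(U)\ge\int_{\mathcal C}e^{-dQ_U(x)/2}\;\mathbb E_\chi\Big[\mathbf 1_\Omega(\chi^{-1}x)\prod_i\chi_i^{-s_i}\Big]dx\ge2^{-s-1}\int_{\mathcal C}e^{-dQ_U(x)/2}\,dx.$$

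The diagonal entries of $U'MU$ are at most 2. Hence the average of $Q_U$ over $\mathcal C$ is at most $Q_U(x^0)+2s/(3d)$. By Jensen's inequality,

$$Z(U)\ge\tfrac12\,d^{-s/2}e^{-s/3}. \tag{6}$$

By (5), (6) and Markov's inequality, a negative direction exists with probability at most $64^s\exp(-kd/81920)$. Since $s\le\varepsilon kd$, the lemma follows. $\square$

We next remove the restriction on the $s_i$. Eliminating the crowded blocks may reduce the traces of other blocks, so the elimination is continued adaptively.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, and let $M$ be $K$-admissible with $\operatorname{tr}M[i,i]\ge d_i/2$ for all $i$. If $|S|\le c_0Kd$, then $Q_U\ge0$ on $\mathbb R^S$ with probability at least $1-e^{-c_0Kd}$.*

**Proof.** Put $s=|S|$. Choose $c_0\le10^{-5}/2$ such that $c_0(8+1/\varepsilon)<1/2$.

For a set $\Lambda$ of fewer than $K$ blocks, let $W$ consist of the columns of $U$ whose indices lie in $S$ and in a block of $\Lambda$. Define

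$$L^\Lambda=MW(W'MW)^\dagger W'M,\qquad M^\Lambda=M-L^\Lambda.$$

We have $W'MW\succeq0$. If $f\in\operatorname{range}W$ and $\langle f,Mf\rangle=0$, then $Mf=0$, since $M_{\Lambda\cup\{i\}}\succeq0$ for every $i$. We can therefore complete the square and obtain, for all $z$,

$$\langle z,M^\Lambda z\rangle=\min_{f\in\operatorname{range}W}\langle z+f,M(z+f)\rangle. \tag{7}$$

The matrix $L^\Lambda$ is positive semidefinite, has rank at most $s$, and depends only on $(U_i)_{i\in\Lambda}$. By (7), it increases with $\Lambda$, and

$$0\preceq M^\Lambda_R\preceq2I,\qquad0\preceq L^\Lambda_R\preceq2I\qquad\text{if }|R\cup\Lambda|\le K. \tag{8}$$

Start with $\Lambda=\{i:s_i>\varepsilon d\}$, a set of size at most $s/(\varepsilon d)<K/2$. As long as some $i\notin\Lambda$ satisfies $\operatorname{tr}L^\Lambda[i,i]>d_i/4$, add the least such $i$ to $\Lambda$.

We claim that $|\Lambda|<K/2$ throughout. Suppose that this holds before a given step. Let $R$ consist of the indices added so far, together with the next one. Then $|R\cup\Lambda|\le K$, and monotonicity and (8) give

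$$|R|\,d/4\le\operatorname{tr}L^\Lambda_R\le2s.$$

After the step, the size of $\Lambda$ is thus at most $(8+1/\varepsilon)s/d<K/2$. This proves the claim.

Now let $\Lambda$ be the final set. For each fixed $\Lambda^*$, the event $\Lambda=\Lambda^*$ is determined by $(U_i)_{i\in\Lambda^*}$. Conditionally on $\Lambda$ and these rotations, the remaining rotations are therefore independent and Haar distributed.

Put $k=K-|\Lambda|$, so that $k>K/2$ and $k\ge2$. On the blocks outside $\Lambda$, the matrix $M^\Lambda$ is $k$-admissible by (8). Its diagonal blocks there have traces at least $d_i/4$, by the stopping rule. Lemma 3.1 applies to this matrix and the part of $S$ outside $\Lambda$. Together with (7), it shows that, with conditional probability at least $1-e^{-c_0Kd}$,

$$Q_U(x)\ge\langle Ux_{\Lambda^c},M^\Lambda Ux_{\Lambda^c}\rangle\ge0\qquad\text{for all }x\in\mathbb R^S.$$

Here $x_{\Lambda^c}$ is $x$ with the blocks in $\Lambda$ set to zero. $\square$

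From now on, $c=c_0/3$.

### 3.1. The bound without loss.

Put

$$\nu(\Phi)=\max_i\big|\,\|\Phi[i]\|_F^2/d_i-1\big|.$$

This number vanishes if the columns have unit norm, and it never exceeds $\delta_1^{\mathcal I}(\Phi)$.

**Theorem 3.3.** *Let $2\le K\le l$, $1\le s\le n$ and $s\log(en/s)\le cKd$. For every $\Phi\in\mathbb R^{m\times n}$, a random block rotation has both of the following properties with probability at least $1-e^{-cKd}$.*

1. *$\delta_s(\Phi U)\le\max\{\delta_K^{\mathcal I}(\Phi),2\nu(\Phi)\}$. In particular, $\delta_s(\Phi U)\le\delta^{\mathcal I}_K(\Phi)$ if the columns of $\Phi$ have unit norm.*
2. *If $\Phi$ has orthonormal blocks, then $\theta_{s,1}(\Phi U)\le\theta^{\mathcal I}_{K,1}(\Phi)$.*

**Proof.** Let $\delta$ be the maximum in item 1. If $\delta=0$, then $H=0$ and there is nothing to prove. Otherwise both matrices $I\pm H/\delta$ satisfy the hypotheses of Lemma 3.2. Nonnegativity of their rotated forms on every $\mathbb R^S$ with $|S|=s$ is exactly item 1.

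For item 2, put $\theta=\theta^{\mathcal I}_{K,1}(\Phi)$. The assertion holds for every $U$ if $\theta=0$ or $s\le K$. We may thus assume that $\theta>0$ and $s>K$, which forces $d\ge2$.

Fix a column $\psi$ of $\Phi U$, lying in block $j$, and condition on $U_j$. This column is orthogonal to the others in its block. Put $h[i]=\Phi[i]'\psi$ for $i\ne j$. On these blocks, $M=I-hh'/\theta^2$ is $K$-admissible, and $\operatorname{tr}M[i,i]\ge d_i-1\ge d_i/2$. Nonnegativity of $Q_U$ on $\mathbb R^S$ says that the correlations of $\psi$ with the columns indexed by $S$ have Euclidean norm at most $\theta$.

We have used Lemma 3.2 at most $(n+2)\binom ns$ times. Both $n+2\le en$ and $\binom ns$ are at most $e^{cKd}$. The total failure probability is at most $e^{(2c-c_0)Kd}=e^{-cKd}$. $\square$

**Remark 1.** The term $\nu$ cannot simply be omitted. Take $l>K$ blocks of equal length, a unit vector $u\in\mathbb R^d$ and $0<\delta<1$. Let $\Phi$ be the square root of $I+H$, where

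$$H[i,i]=\delta(I-uu'),\qquad H[i,j]=\frac{\delta}{K-1}uu'\quad(i\ne j).$$

Then $\delta_K^{\mathcal I}(\Phi)=\delta$. For any $U$, each $U_i$ has a column that is not orthogonal to $u$. Hence some $(K+1)$-sparse $x$ has $\langle u,U_ix[i]\rangle=1$ on $K+1$ blocks. For this vector,

$$\langle Ux,(H-\delta I)Ux\rangle=\delta\,\frac{K+1}{K-1}>0.$$

Thus $\delta_{K+1}(\Phi U)>\delta$ for every $U$.

**Remark 2.** The proof of item 1 applies to any prescribed family of at most $e^{cKd}$ supports, each of size at most $cKd$. The logarithm in (3) comes only from counting supports.

### 3.2. Sharpness of the order.

Consider $l$ blocks of equal length $d$. Let $s^*$ be the largest $s\le n$ such that every matrix $\Phi$ with $n$ unit-norm columns admits a block rotation with $\delta_s(\Phi U)\le\delta^{\mathcal I}_K(\Phi)$.

**Theorem 3.4.** *There are absolute constants $c_1,C_1>0$ such that, for all $d\ge1$ and $2\le K\le l$,*

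$$c_1\Big(K+\frac{Kd}{\log(el/K)}\Big)\le s^*\le C_1\Big(K+\frac{Kd}{\log(el/K)}\Big).$$

**Proof.** Put $\lambda=\log(el/K)\ge1$. The function $t\log(en/t)$ increases on $(0,n]$.

By (2), $s^*\ge K$. For $t=aKd/\lambda$, with a sufficiently small absolute constant $a$,

$$t\log(en/t)\le a\big(2+\log(1/a)\big)Kd\le cKd.$$

Theorem 3.3 gives $s^*\ge\lfloor t\rfloor$, and the lower bound follows.

For the upper bound, take independent uniform entries $\pm m^{-1/2}$. By [1, Lemma 5.1], the Gram matrix of a fixed set of $Kd$ columns differs from the identity by more than $1/3$ in norm with probability at most $2e^{C_2Kd-c_2m}$. There are at most $e^{K\lambda}$ sets of $K$ blocks. Hence some $\Phi$ with unit-norm columns has $\delta_K^{\mathcal I}(\Phi)\le1/3$ and $m\le C_3K(d+\lambda)$.

Any $m\times n$ matrix with $\delta_s\le1/3$ and $s\ge2$ satisfies $m\ge c_3s\log(en/s)$ [11, Corollary 10.8]. Applying this to $\Phi U$ gives

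$$s^*\log(en/s^*)\le C_4K(d+\lambda). \tag{9}$$

Suppose that $s^*>t:=C_1K(d+\lambda)/\lambda$, where $C_1\ge1$. Then $t<n$ and $en/t\ge e^\lambda/(2C_1)$. Consequently,

$$t\log(en/t)\ge t\max\{1,\lambda-\log(2C_1)\}\ge\frac{C_1}{1+\log(2C_1)}K(d+\lambda).$$

This contradicts (9) when $C_1$ is large. $\square$

## 4. The standard ROC after a block rotation.

The ROC has two orders, which may be very different, so we treat its two arguments in turn. The next lemma uses the splitting into large and small blocks from [14].

**Lemma 4.1.** *Let $F$ be a seminorm with $F(z)\le\|z\|_2$ for all block $k$-sparse $z$. Suppose that $\mathbb EF(U\chi v)\le\gamma$ whenever $\|v\|_2\le1$. Then every unit vector $x$ satisfies*

$$\mathbb P\big(F(Ux)>2\gamma+4\big)\le e^{-kd}.$$

**Proof.** Write $x=x^1+x^2$, where $x^1$ contains the $k$ largest blocks. Then $F(Ux^1)\le1$.

Put $v[i]=x^2[i]/(2\mathbb E\chi_i)$. As $\mathbb E\chi_i\ge1/2$, the numbers $p_i=k\|v[i]\|_2^2$ are at most one, and their sum is at most $k$. By item 2 of Lemma 2.1, $F(Dz)\le\|z\|_2$ for all $z$. Thus $F(U\chi v)$ is distributed as a $(kd)^{-1/2}$-Lipschitz function of a standard Gaussian vector.

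Since $\mathbb E_\chi U\chi v=Ux^2/2$, Jensen's inequality and Gaussian concentration [4, Theorem 5.5] give, for $t>0$,

$$\mathbb Ee^{tF(Ux^2)/2}\le\mathbb Ee^{tF(U\chi v)}\le e^{t\gamma+t^2/(2kd)}.$$

Hence $F(Ux^2)\le2\gamma+2\sqrt2$ with probability at least $1-e^{-kd}$. $\square$

### 4.1. The bound for two arbitrary orders.

**Theorem 4.2.** *Let $1\le K'\le K\le l$ and $1\le s,s'\le n$. Suppose that*

$$s\log(en/s)\le cKd,\qquad s'\log(en/s')\le cK'd.$$

*For every $\Phi\in\mathbb R^{m\times n}$, with probability at least $1-e^{-cK'd}$,*

$$\theta_{s,s'}(\Phi U)\le\delta_1^{\mathcal I}(\Phi)+288\,\theta^{\mathcal I}_{K,K'}(\Phi).$$

*The first term vanishes for orthonormal blocks.*

**Proof.** Put $\theta=\theta^{\mathcal I}_{K,K'}(\Phi)$. It suffices to show that

$$|\langle Ux,HU\tilde x\rangle|\le144\,\theta\|x\|_2\|\tilde x\|_2 \tag{10}$$

for all $s$-sparse $x$ and $s'$-sparse $\tilde x$ with disjoint *block* supports. Indeed, for general unit vectors of these sparsities, the diagonal blocks of $H$ contribute at most $\delta_1^{\mathcal I}$. The other blocks contribute $4\mathbb E_J\langle Ux_{J^c},HU\tilde x_J\rangle$, where $J$ is a uniformly random set of blocks. Finally, $\mathbb E_J\|x_{J^c}\|_2\|\tilde x_J\|_2\le1/2$.

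Inequality (10) is immediate if $\theta=0$, or if $s\le K$ and $s'\le K'$. In the remaining case, the hypotheses imply

$$d\ge2\log(el/K). \tag{11}$$

*Part I.* Fix a unit vector $\tilde x$ with block support $J$, and define

$$F(z)=\theta^{-1}\max\{\|H_{T,J}z_J\|_2:\ T\cap J=\emptyset,\ |T|\le K\}.$$

We have $F(z)\le\|z\|_2$ for block $K'$-sparse $z$. We claim that Lemma 4.1 applies with $\gamma=4$.

Let $z=U\chi v$ with $\|v\|_2\le1$, and put $\xi_i=\|H_{\{i\},J}z_J\|_2^2/\theta^2$ for $i\notin J$. Then

$$F(z)^2\le4+\sum_{i\notin J}(\xi_i-4/K)_+.$$

Let $\Sigma_{ij}=H[i,j]H[i,j]'/(\theta^2d_j)$, and let $g$ be standard Gaussian in $\mathbb R^{d_i}$. The variable $\xi_i$ has the law of $\sum_{j\in J}\|v[j]\|_2^2\langle g,\Sigma_{ij}g\rangle$. In turn, $\langle g,\Sigma_{ij}g\rangle$ has the law of $\chi_j^2\zeta_{ij}$, where

$$\zeta_{ij}=\|H[i,j]u_j\|_2^2/\theta^2$$

and $u_j$ is an independent uniform unit vector. By convexity,

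$$\mathbb EF(z)^2\le4+\max_{j\in J}\ \mathbb E\sum_{i\notin J}(\chi_j^2\zeta_{ij}-4/K)_+.$$

For fixed $j$, any $K$ or fewer of the $\zeta_{ij}$ have sum at most one. Hence $\sum_i(\zeta_{ij}-1/K)_+\le1$ and $\sum_i\zeta_{ij}\le2l/K$. It follows that

$$\sum_{i\notin J}(\chi_j^2\zeta_{ij}-4/K)_+\le4+\frac{2l}K(\chi_j^2-4)_+.$$

The identity $\mathbb Ee^{d_j\chi_j^2/4}=2^{d_j/2}$ gives $\mathbb E(\chi_j^2-4)_+\le2e^{-d/2}$. By (11), $\mathbb EF(z)^2\le8+4/e<16$, which proves the claim. Therefore

$$\mathbb P\big(F(U\tilde x)>12\big)\le e^{-K'd}.$$

*Part II.* Condition on rotations $(U_j)_{j\in J}$ for which $F(U\tilde x)\le12$. On the blocks outside $J$, consider the seminorm $z\mapsto|\langle z,HU\tilde x\rangle|/(12\theta)$. It satisfies the hypotheses of Lemma 4.1 with $k=K$ and $\gamma=1$, since the Gaussian variable involved has variance at most one. Thus each fixed unit vector $x$ supported outside $J$ satisfies

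$$|\langle Ux,HU\tilde x\rangle|\le72\,\theta$$

with conditional probability at least $1-e^{-Kd}$.

Choose a $1/4$-net of at most $9^{|S|}$ points in the unit sphere of each $\mathbb R^S$. The nets with $|S|\le s$ contain at most $(9en/s)^s\le e^{4cKd}$ points in all. Those with $|S|\le s'$ contain at most $e^{4cK'd}$ points. Apply Part I to each net point $\tilde x$, and Part II to each pair with disjoint block supports. The failure probability is at most

$$e^{(4c-1)K'd}+e^{(8c-1)Kd}\le e^{-cK'd},$$

where we used $cK'd\ge1$. Passing from the nets to the spheres costs a factor of 2 and gives (10). $\square$

### 4.2. Recovery of signals without block structure.

We use three known results. Orthogonal matching pursuit (OMP) recovers all $s$-sparse signals in $s$ iterations if

$$\delta_s+\sqrt s\,\theta_{s,1}<1; \tag{12}$$

see [7, Theorem 3.2] with blocks of length one. It recovers all $r$-sparse signals within $30r$ iterations if $\delta_{31r}<1/3$ [17]. Finally, $\ell_1$ minimization recovers all $s$-sparse signals if $s\ge2$ and $\delta_s<1/3$ [5].

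**Theorem 4.3.** *Let $2\le K<l$ and $1\le s\le n$. Suppose that $\Phi$ has orthonormal blocks and satisfies (1).*

1. *If $s^2\log(en)\le cKd$, then $\Phi U$ satisfies (12) with probability at least $1-2/n$. If $s\le K$, it does so for every $U$.*
2. *If $K\ge18$, $s\ge2$ and $s\log(en/s)\le cKd/18$, then $\delta_s(\Phi U)<1/3$ with probability at least $1-e^{-cKd/18}$. On this event, $\ell_1$ minimization recovers all $s$-sparse signals, and OMP recovers all $\lfloor s/31\rfloor$-sparse signals within $s$ iterations.*

**Proof.** The case $s\le K$ of item 1 follows from the definitions. For the other case, recall that a uniform unit vector in dimension at least $d$ has a given coordinate larger than $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Hence, with probability at least $1-1/n$, all correlations between distinct columns of $\Phi U$ are at most $\theta^{\mathcal I}_{1,1}\sqrt{6\log(n)/d}$ in absolute value. Then

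$$\sqrt s\,\theta_{s,1}(\Phi U)\le s\,\theta^{\mathcal I}_{1,1}\sqrt{6\log(n)/d}\le\sqrt K\,\theta^{\mathcal I}_{K,1}.$$

By Theorem 3.3, $\delta_s(\Phi U)\le\delta_K^{\mathcal I}$ except with probability $e^{-cKd}\le1/n$. Adding the two bounds gives (12).

For item 2, let $k=\lfloor K/9\rfloor$, so that $k\ge2$ and $k\ge K/18$. If $|T|\le k$, each block row of $H_T$ has norm at most $\theta^{\mathcal I}_{K,1}$. Therefore $\delta_k^{\mathcal I}\le\sqrt k\,\theta^{\mathcal I}_{K,1}<1/3$. Apply Theorem 3.3 with order $k$. $\square$

**Remark 3.** The square root in the range of item 1 is necessary. For equal lengths, take $H[1,2]=H[2,1]=I/(2\sqrt K)$ and let all other blocks of $H$ vanish. Then (1) holds. For every $U$,

$$\theta_{s,1}(\Phi U)^2\ge\frac{\min\{s,d\}}{4Kd}.$$

Thus (12) forces $s<\max\{4K,2\sqrt{Kd}\}$.

## 5. Discussion.

The passage from standard to block constants is well known; see [10], and [3] for fusion frames. Theorem 3.3 supplies the converse. For unit-norm columns, equal lengths and $K\ge2$, most block rotations satisfy

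$$\delta_s(\Phi U)\le\delta_K^{\mathcal I}(\Phi)\le\delta_{Kd}(\Phi U)\qquad\text{when }s\log(en/s)\le cKd.$$

Up to a choice of bases and absolute constants, the two properties therefore differ by at most the factor $\log(el/K)$ in their orders. Theorem 3.4 shows that this factor is needed when $d\ge\log(el/K)$. Since nothing is lost in the RIC itself, exact values of block constants, such as those computed by Iverson and Miller [12], become upper bounds for standard constants as they stand.

Other results also combine fixed and random factors. Kasiviswanathan and Rudelson [13] obtain restricted isometries by multiplying a matrix of large stable rank by a random matrix that mixes all of its columns. In [8], a random block diagonal matrix performs the compression itself. Here the random factor is orthogonal and leaves every block subspace in place, so $\Phi U$ keeps all the block guarantees of $\Phi$. The use of an integral in place of a net in Lemma 3.1 is akin to the PAC-Bayesian treatment of quadratic forms in [15].

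The rotations are obtained probabilistically, and we have not optimized $c$ or the factor 288. For condition (12), a factor of order at most $\sqrt{\log n}$ remains between Theorem 4.3 and Remark 3.
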